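# Hierarchical Bayes Regression for Multi-tissue eQTL Prediction: An Asymptotic Guarantee against Optimal Ridge for Any Base Prior under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes regressions predict gene expression from cis-SNPs by sharing information through a prior, and that prior is never exactly right. We ask whether a wrong prior can predict worse than ridge regression. We take an arbitrary base prior for the SNP effects, give it an unknown scale, and add a g-prior component of unknown size. These quantities and the error covariance receive a heavy-tailed hyperprior. We assume Gaussian errors, Gaussian genotypes with known covariance, bounded genetic variance, and a number of SNPs proportional to the number of donors. The hyperprior must also allow small enough error variances. For one tissue, we prove that the posterior mean predicts new donors asymptotically at least as well as optimally tuned ridge regression on whitened genotypes. This holds uniformly over the base prior and the true effects, even with more SNPs than donors. For a fixed number of tissues from the same donors, with correlated errors and a SNP-to-donor ratio below one, the generalized variance of the prediction error obeys the corresponding bound against the oracle multi-tissue linear predictor. If the base prior is correct and has bounded support, the excess Bayes risk, averaged over sample sizes, tends to zero.

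**Keywords:** Bayes risk, Data integration, g-prior, Ghirlanda–Guerra identities, Misspecified prior, Ridge regression.

## 1. Introduction

Expression quantitative trait loci (eQTL) studies are used to predict tissue-specific gene expression from single nucleotide polymorphisms (SNPs). Each tissue has few donors, so information is often borrowed through a prior on the SNP effects. Xue and Li (2022) used a mixture of a point mass and a g-prior (Zellner, 1986) centered at an effect shared by the tissues. Assuming this prior to be correct, they showed that the oracle rule improves on ordinary least squares (OLS), and that their estimator approaches the oracle as the number of tissues grows. Their simulations draw the effects from other distributions, their application measures error on held-out samples, and their discussion raises the case of more covariates than donors. Their theory does not cover these situations. The natural competitor there is ridge regression, and the question is whether a structured but wrong prior can lose to it.

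Several lines of work bear on this question. Zhou, Carbonetto and Stephens (2013) added a Gaussian polygenic term to a sparse prior and found that the hybrid predicts well empirically. Chakraborty and Xue (2026) obtained a multi-tissue estimator that is asymptotically optimal within a class of linear shrinkage rules. Jiang et al. (2016) studied variance components under a misspecified Gaussian prior, and Lee and Deb (2026) studied variational hyperparameter estimates under misspecified parametric priors. Ghosh et al. (2025) showed that fitting a wrong prior by likelihood can miss the best rule in the working class.

When the numbers of predictors and observations are proportional, the risk of the posterior mean is known for correctly specified product priors (Reeves and Pfister, 2019; Barbier et al., 2019). Under misspecification, the analyses we know use log-concavity (Barbier et al., 2021) or a mixing condition on the posterior (Fan et al., 2025). These conditions can fail for mixture priors, whose posteriors may have many modes.

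In this paper, we bound the prediction error of the exact posterior mean without such conditions. We work with Gaussian genotypes of known covariance and proportional dimensions. The main contributions are as follows. First, once an unknown scale, g-prior variance and error variance are attached to any base prior, the posterior mean is asymptotically no worse than optimal ridge regression. For one tissue this bound cannot be lowered uniformly over the effects. Second, when donors outnumber SNPs, the bound extends to the generalized variance across tissues that share donors and have correlated errors. Third, donors who lack a given tissue can be used to build its prior in any way, with no asymptotic harm relative to single-tissue ridge regression.

The proof uses integration-by-parts identities of the type found for spin glasses by Ghirlanda and Guerra (1998) and Aizenman and Contucci (1998). We show that the hyperparameters supply enough constraints to turn a few of these identities into a sharp risk inequality. No formula for the limiting risk is needed.

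## 2. A hierarchical regression model for SNP-expression association across multiple tissues

### 2.1. Hierarchical Bayes regression

Let $Y$ be the $n\times m$ matrix of expression values of a gene for $n$ donors in $m$ tissues, and let $X$ be the $n\times p$ genotype matrix. We assume
$$Y=XB_*+\mathcal E, \tag{1}$$
where the rows of $X$ are independent $N_p(0,\Sigma)$, the rows of $\mathcal E$ are independent $N_m(0,V_*)$, and $X$ is independent of $\mathcal E$. The matrix $\Sigma\succ0$ is known. The effects $B_*$ and the covariance $V_*\succ0$ are fixed and unknown. We write $\|\cdot\|$ for the Frobenius norm.

The analyst supplies a *base prior* $G_0$, which is any distribution on $p\times m$ matrices. The analyst may also supply $d\ge0$ candidate shared effects, as the columns of a matrix $U$ with $U^T\Sigma U=I_d$. The working prior is
$$B=U\Gamma+B_0M+(p\Sigma)^{-1/2}\,\Xi A^{1/2},\qquad B_0\sim G_0, \tag{2}$$
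where $\Xi$ is a $p\times m$ standard Gaussian matrix. The last term is a population version of the g-prior used by Xue and Li (2022). The working likelihood treats the rows of $Y-XB$ as independent $N_m(0,V)$.

The hyperparameter $\vartheta=(\Gamma,M,A,V)$ ranges over
$$\Theta=\mathbb R^{d\times m}\times\mathbb R^{m\times m}\times\{A\succeq0\}\times\{V\succeq v_0I_m\},$$
where $v_0>0$. It has density proportional to $(1+\|\vartheta\|)^{-q}$ for some $q>\dim\Theta$, and $\vartheta$, $B_0$, $\Xi$ are independent. We denote the posterior means of $B$ and $V$ by $\widetilde B$ and $\widetilde V$. When $m=1$, $\Sigma=I_p$ and $G_0$ is sparse, (2) has the sparse-plus-polygenic form of Zhou, Carbonetto and Stephens (2013).

### 2.2. Prediction error and the ridge benchmark

For a new donor, the second moment matrix of the prediction error is
$$\mathcal Q(\widetilde B)=V_*+(\widetilde B-B_*)^T\Sigma(\widetilde B-B_*).$$
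For $m=1$ this is the prediction mean squared error. For general $m$ we use the generalized variance $\det\mathcal Q(\widetilde B)^{1/m}$.

Suppose that $p/n\to\gamma$. Let $\chi(a,\sigma^2)$ be the larger root of
$$\chi^2=(\sigma^2+a-a/\gamma)\,\chi+a\sigma^2/\gamma. \tag{3}$$
Consider one tissue with genetic variance $a=B_*^T\Sigma B_*$ and error variance $\sigma^2$. Then $\chi(a,\sigma^2)$ is the limiting prediction error of optimally tuned ridge regression with penalty $b^T\Sigma b$ (Dicker, 2016; Dobriban and Wager, 2018). It is strictly increasing in $a$, and $\chi(a,\sigma^2)=\sigma^2\chi(a/\sigma^2,1)$. For $\gamma<1$ it is below the OLS value $\sigma^2/(1-\gamma)$.

For several tissues, put $\Gamma_*=U^T\Sigma B_*$ and
$$A_*=(B_*-U\Gamma_*)^T\Sigma(B_*-U\Gamma_*).$$
Let $a_1,\dots,a_m$ be the eigenvalues of $V_*^{-1}A_*$, and define
$$\chi_*=\Big\{\det V_*\prod_{j=1}^m\chi(a_j,1)\Big\}^{1/m}. \tag{4}$$
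The oracle linear predictor is the Bayes rule for the Gaussian prior given by (2) with $(\Gamma,M,A,V)=(\Gamma_*,0,A_*,V_*)$. In coordinates that diagonalize $A_*$ and $V_*$, it separates into $m$ optimal ridge regressions, and (4) is its limiting generalized variance. This benchmark therefore already borrows across tissues.

## 3. Estimation of the hyperparameters

In this section, we describe what learning $\vartheta$ forces on the posterior. We use the following conditions.

- **(C1)** $p/n\to\gamma\in(0,\infty)$ and $\|\Sigma^{1/2}B_*\|\le c_0$. The quantities $m,d,q,v_0,V_*,c_0$ are fixed.
- **(C2)** $U$ and $G_0$ do not depend on $(X,\mathcal E)$, and $G_0\{\|\Sigma^{1/2}B_0\|\le e^n\}\ge1/2$.
- **(C3)** Either $m=1$ and $v_0\le V_*$, or $\gamma<1$ and $v_0<(1-\gamma)\lambda_{\min}(V_*)$.

The bound in (C2) is a normalization that any prior meets after rescaling.

**Proposition 1.** *Assume (1), (C1) and (C2). For a posterior draw $(B,V)$, let $s=(Y-XB)V^{-1}$ and $\delta=V^{-1}-s^Ts/n$. Then, in probability over the data and the draw,*

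1. $\delta\succeq-o_P(1)I$;
2. $(V-v_0I)\delta=o_P(1)$;
3. $(B-U\Gamma_*)^TX^Ts/n=o_P(1)$;
4. $s^TX\Sigma^{-1}X^Ts/n^2\preceq\gamma V^{-1}+o_P(1)I$.

These are approximate first-order conditions for the error variance, the scale and the g-prior variance. They hold however wrong $G_0$ is. Apart from moment bounds, they are the only properties of the prior used in the next theorem.

## 4. Statistical properties

In this section, we state the main guarantee and examine its cost.

**Theorem 1.** *Assume (1) and (C1)–(C3). There is a sequence $\varepsilon_n\to0$, not depending on $\Sigma$, $U$, $G_0$ or $B_*$, such that for all large $n$*
$$E\det\mathcal Q(\widetilde B)^{1/m}\le\chi_*+\varepsilon_n,\qquad E\widetilde V\preceq V_*+\varepsilon_nI .$$
*In particular, for one tissue and any $\gamma\in(0,\infty)$,*
$$E\,\mathcal Q(\widetilde B)\le\chi(A_*,V_*)+\varepsilon_n .$$

For $m=1$ and $d=0$, Dicker (2016) showed that $\chi(a,V_*)$ is the asymptotic minimax error over the sphere $\{B_*^T\Sigma B_*=a\}$. The bound is therefore sharp, and $\widetilde B$ is asymptotically minimax over every such sphere for every base prior. The second inequality shows that a wrong base prior does not, on average, inflate the estimated error variance. For $m\ge2$, the theorem bounds the generalized variance and does not assert that each tissue improves.

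Theorem 1 does not follow from the fact that (2) contains ridge regression as a special case. Such an inclusion controls cumulative logarithmic loss, which need not rank predictors at the final sample size (van Erven, Grünwald and de Rooij, 2012). The next result shows that averaging a wrong prior with a Gaussian one can fail badly.

**Proposition 2.** *Let $m=1$, $d=0$, $\Sigma=I_p$ and $p/n\to\gamma\in(0,1)$. Let $G_0$ be the point mass at a unit vector. Take the equal mixture of the two priors obtained from (2) by fixing $A=0$ and by fixing $M=0$, with hyperpriors of the same form on the other parameters. For every $D>0$, there is a bounded sequence $B_*$ along which the posterior mean has expected prediction error with limit inferior at least $V_*+D$.*

When the base prior is right, the protection in Theorem 1 costs little on average over sample sizes.

**Theorem 2.** *Assume (1), (C1), (C2) and $V_*\succeq v_0I$. Suppose that $B_*\sim G_0$ independently of $(X,\mathcal E)$, and that $G_0$ is supported on $\{\|\Sigma^{1/2}B\|\le c_0\}$. Let $\widetilde B_j$ be our estimator based on $j$ donors, and let $B_j^{\rm or}$ be the Bayes rule that knows $G_0$ and $V_*$. Then, for all large $n$,*
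$$\frac1n\sum_{j=n}^{2n-1}E\big\|\Sigma^{1/2}(\widetilde B_j-B^{\rm or}_j)\big\|^2\le C\Big(\frac{\log n}{n}\Big)^{1/3}.$$

Each summand is the excess Bayes risk at that sample size. The proof is the standard redundancy argument of Clarke and Barron (1990).

## 5. The regression model with missing data

In this section, we consider a target tissue observed in only $n$ of the donors. We assume that donors are independent, and that missingness is independent of genotypes and errors. Let $\mathcal D$ denote all data on the donors who lack the target tissue, with any pattern of missingness among the other tissues.

From $\mathcal D$, construct a base prior $G_0$ and a shared effect $u$ with $u^T\Sigma u=1$. One choice is the fitted mixture prior of Xue and Li (2022) together with its normalized slab mean. Apply (2) to the target tissue with $m=d=1$ and $U=u$.

**Theorem 3.** *Suppose that the target tissue follows (1), with effect $\beta_*$ and error variance $\sigma^2\ge v_0$. Assume (C1), and suppose that $G_0$ satisfies the bound in (C2). Let $a=\beta_*^T\Sigma\beta_*$. Then, for every such construction and all large $n$,*
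$$E\{\mathcal Q(\widetilde B)\mid\mathcal D\}\le\chi\big(a-(u^T\Sigma\beta_*)^2,\ \sigma^2\big)+\varepsilon_n\le\chi(a,\sigma^2)+\varepsilon_n ,$$
*with $\varepsilon_n\to0$ as in Theorem 1.*

Borrowing from the other donors thus causes no asymptotic harm relative to the best single-tissue ridge regression. It gives a strict gain when $|u^T\Sigma\beta_*|$ is bounded away from zero. No model linking the tissues is assumed, and $p$ may exceed $n$.

## 6. Discussion

We have shown that, under Gaussian designs and proportional asymptotics, a few hyperparameters protect any prior against losing to ridge regression. The essential step is to convolve the prior with a g-prior. Mixing the two does not suffice.

The results have several limits. Real genotypes are discrete, $\Sigma$ must be estimated, and we give no rate for $\varepsilon_n$. We integrate over the hyperparameters, so the theorems do not cover the plug-in maximum likelihood estimator. They concern the exact posterior mean, which can be hard to compute, and we report no numerical study. For tissues that share donors, a bound for each tissue separately and an extension to $\gamma\ge1$ remain open.

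## Supplementary materials: proofs

### S1. Notation and moments

A change of coordinates makes $\Sigma=I_p$. We also subtract $U\Gamma_*$ from $B$ and $B_*$, and $XU\Gamma_*$ from $Y$. Then $B_*^TB_*=A_*$. Since $\Gamma_*$ is bounded, the hyperprior density remains within constant factors of $(1+\|\vartheta\|)^{-q}$. Constants $c,C$ depend only on the fixed quantities.

The matrix $W=[X,\ \mathcal EV_*^{-1/2}]$ is $n\times(p+m)$ standard Gaussian. Put
$$e=\begin{pmatrix}B_*-B\\ V_*^{1/2}\end{pmatrix},\qquad y=\begin{pmatrix}B_*\\ V_*^{1/2}\end{pmatrix},\qquad o=\begin{pmatrix}0\\ V_*^{-1/2}\end{pmatrix}.$$
Then $Y=Wy$, $s=WeV^{-1}$ and $o^Te=I_m$. Up to a constant, the likelihood is
$$L=(\det V)^{-n/2}\exp\{-\tfrac12\operatorname{tr}(WeV^{-1}e^TW^T)\},$$
and $\partial\log L/\partial W=-se^T$.

Let $\Pi$ be the prior law of $(B,V)$, and let $\mathcal Z=\int L\,d\Pi$. Angle brackets denote the posterior average over independent draws, which are indexed by subscripts. Define the $m\times m$ matrices
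$$Q_{ij}=e_i^Te_j,\quad R_{ij}=\frac{s_i^Ts_j}{n},\quad P_{ij}=\frac{s_i^TXX^Ts_j}{n^2},\quad \rho_i=\frac{(Wo)^Ts_i}{n},\quad \lambda_i=\frac{Y^Ts_i}{n}.$$
Note that $\mathcal Q(\widetilde B)=\langle Q_{12}\rangle$.

**Lemma 1.** *Let $T=\operatorname{tr}(V+e^Te)$. For each fixed $j$, $E\langle T^j\rangle\le C_j$ for all large $n$. Hence all the matrices above have bounded moments under $E\langle\cdot\rangle$.*

*Proof.* For fixed $(B,V)$, we have $EL=\det(V+e^Te)^{-n/2}\le(cT)^{-n/2}$, because $V\succeq v_0I$. So $N=\int T^{n/2}L\,d\Pi$ satisfies $EN\le C^n$.

Consider the event on which $\|\Gamma\|$, $\|A\|$ and $\|V-v_0I\|$ are at most one, $\|M\|\le e^{-n}$, $\|B_0\|\le e^n$ and $\|\Xi\|^2\le2pm$. It has prior probability at least $e^{-Cn}$, and $\|e\|\le C$ on it. Therefore $\mathcal Z\ge\exp\{-C(n+\|W\|_{\rm op}^2)\}$. By Jensen's inequality,
$$\langle T^j\rangle\le(N/\mathcal Z)^{2j/n}\le N^{2j/n}\exp\{Cj(1+\|W\|^2_{\rm op}/n)\}.$$
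For large $n$, both factors have bounded second moments: the first by Jensen's inequality and the second by Gaussian concentration of $\|W\|_{\rm op}$. The last claim follows from $\|s\|\le\|W\|_{\rm op}\|e\|/v_0$. ∎

The differentiations in $W$ below are elementary when $\Pi$ is restricted to $\{T\le t\}$. The preceding bound is uniform in large $t$, so dominated convergence removes the restriction at each fixed $n$.

### S2. Proof of Proposition 1

Let $t=n^{-1/2}$, and fix $x\in\mathbb R^m$ and $H\in\mathbb R^{m\times m}$. Consider four transformations of $(B,V)$:

1. $V\mapsto V+txx^T$;
2. $V\mapsto v_0I+(I+tH)^T(V-v_0I)(I+tH)$;
3. $B\mapsto B(I+tH)$;
4. $B\mapsto B+\sqrt{t/p}\;\zeta x^T$, where $\zeta\sim N_p(0,I)$ is independent.

Each acts on the prior as an injective affine map of $\Theta$ into itself. For the third, the map multiplies $\Gamma$ and $M$ on the right by $I+tH$ and sends $A$ to $(I+tH)^TA(I+tH)$. For the fourth, it sends $A$ to $A+txx^T$. These maps change $1+\|\vartheta\|$ and volume by bounded factors, so the transformed prior is at most $C\Pi$.

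Let $L_t$ be the likelihood at the transformed point, averaged over $\zeta$ in the fourth case. Then $\langle L_t/L\rangle\le C$. By Markov's inequality, $\log(L_t/L)\le o_P(\sqrt n)$.

In the first three cases, Taylor's theorem and Lemma 1 give $\log(L_t/L)=\sqrt n\,D+O_P(1)$, where $D$ equals, respectively,
$$-\tfrac12x^T\delta x,\qquad-\operatorname{tr}\{\delta(V-v_0I)H\},\qquad\operatorname{tr}(s^TXBH)/n .$$
In the fourth case, put $\omega=x^TV^{-1}x$, $g=X^Tsx$ and $J=I+t\omega X^TX/p$. A Gaussian integral gives
$$\log\frac{L_t}{L}=\frac{t}{2p}\,g^TJ^{-1}g-\frac12\log\det J=\frac{t}{2p}\big(\|g\|^2-\omega\|X\|^2\big)+O_P(1).$$
Since $\|X\|^2/n^2\to\gamma$, each of the four claims holds in every fixed direction. Using both signs of $H$ gives the two equalities. Tightness and a finite net of unit vectors $x$ give the two matrix inequalities. ∎

### S3. Concentration under the posterior

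The next lemma is in the spirit of Auffinger and Chen (2018).

**Lemma 2.** $E\langle\|\rho_1-\rho_2\|^2+\|\lambda_1-\lambda_2\|^2\rangle=O(n^{-1/2})$.

*Proof.* Let $u$ be a column of $o$ or of $y$, and let $w$ be the $j$th column of $o$. Put $F(\tau)=\log\mathcal Z\{W(I+\tau uw^T)\}$. Since $w^Te$ is the $j$th coordinate row vector,
$$F''(0)=\operatorname{Var}_{\rm post}\{(u^TW^Ts)_j\}-\|Wu\|^2\langle(V^{-1})_{jj}\rangle .$$
The last term has expectation $O(n)$.

Let $\Lambda_\tau$ be the density of the law of $W(I+\tau uw^T)$ relative to that of $W$. Then $EF''(0)=E\{F(0)\Lambda_0''\}$, where primes denote derivatives in $\tau$. The function $\log\Lambda_\tau$ is a sum of $n$ independent terms, each depending on two Gaussian coordinates, and its first derivative at zero is centered. Thus $\Lambda''_0$ has mean zero and $L^2$ norm $O(n)$.

The Gaussian Poincaré inequality gives $\operatorname{Var}F(0)\le E\|\langle se^T\rangle\|^2=O(n)$. Hence $EF''(0)=O(n^{3/2})$, and dividing by $n^2$ proves the claim. ∎

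### S4. Limiting identities

Take any sequence of problems satisfying (C1)–(C3). Pass to a subsequence along which $A_*$ converges and along which the array
$$\big(\langle Q_{12}\rangle,\ (V_i,\rho_i,\lambda_i)_{i\ge1},\ (Q_{ij},R_{ij},P_{ij})_{i,j\ge1}\big)$$
converges in law under $E\langle\cdot\rangle$. By Lemma 1, moments converge as well. We keep the same symbols for the limits, and the limiting array is exchangeable in the draws.

By Lemma 2, $\rho_i=\rho$ and $\lambda_i=\lambda$ for all $i$. Put $\delta_i=V_i^{-1}-R_{ii}$. Since $Y=sV+XB$, Proposition 1 gives
$$\delta_i\succeq0,\qquad V_i\delta_i=v_0\delta_i,\qquad\lambda=V_iR_{ii}=I-v_0\delta_i,\qquad P_{ii}\preceq\gamma V_i^{-1}. \tag{S1}$$
In particular, $\delta_i=\delta$ does not depend on $i$, and $\lambda$ is symmetric.

A bar denotes conditional expectation given $(\rho,\lambda)$. We abbreviate $\bar Q=\overline{Q_{12}}$, $\bar R=\overline{R_{12}}$ and $\bar P=\overline{P_{12}}$.

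Suppose that $\langle F\rangle\ge0$ before the limit, for a polynomial $F$ in the array. Then $\bar F\ge0$ in the limit. To see this, multiply by a bounded continuous nonnegative function of $(\rho_l,\lambda_l)$, where $l$ is a draw not used in $F$. It follows that $\bar Q,\bar R,\bar P$ are positive semidefinite and that $\overline{Q_{11}}\succeq\bar Q$. The same argument shows that the limit of $\langle Q_{12}\rangle$ has conditional mean $\bar Q$.

**Lemma 3.** *We have $\rho=\delta+\bar R$. If $\psi$ is a scalar polynomial in the entries of $V_i,Q_{ij},R_{ij}$ for $i,j\le k$, then*
$$\overline{\psi\,\Big(kR_{k+1,1}-\sum_{l=2}^kR_{l1}\Big)}=\bar\psi\,\bar R. \tag{S2}$$
*Moreover,*
$$\lambda=\overline{Q_{11}}\,\delta+\overline{Q_{12}R_{21}}, \tag{S3}$$
$$\overline{P_{11}}+\rho V_*\rho=\overline{R_{11}}\,\{(1+\gamma)I-\lambda\}+\overline{R_{12}V_2R_{21}}, \tag{S4}$$
$$\bar P+\rho V_*\rho=(1+\gamma)\bar R-\lambda\bar R-\bar R\lambda+2\,\overline{R_{13}V_3R_{32}}. \tag{S5}$$

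*Proof.* Let $\Psi$ be $\psi$ multiplied by a smooth compactly supported function of $(\rho_1,\lambda_1)$. The joint posterior density of $k$ draws, relative to the prior, has logarithmic derivative
$$-\sum_{l\le k}s_le_l^T+k\langle se^T\rangle$$
in $W$. For $u=o$ or $u=e_1$, Gaussian integration by parts therefore gives
$$E\Big\langle\Psi\,\frac{u^TW^Ts_1}{n}\Big\rangle=E\Big\langle\Psi\Big\{u^Te_1V_1^{-1}-\sum_{l\le k}u^Te_lR_{l1}+k\,u^Te_{k+1}R_{k+1,1}\Big\}\Big\rangle+O(n^{-1}).$$
The remainder comes from differentiating $\Psi$. Both $\nabla_W\Psi$ and the matrix multiplying $W$ have Frobenius norm of order $n^{-1/2}$ in every fixed moment.

Take $u=o$, so that $u^Te_l=I$. With $k=1$ and $\psi=1$ we obtain $\rho=\delta+\bar R$, and general $k$ then gives (S2). In particular, $\rho$ is symmetric. Taking $u=e_1$ and $k=1$ gives (S3).

Next, $s_1^TWW^Ts_k/n^2=P_{1k}+\rho_1^TV_*\rho_k$. For $k=1,2$, integrate by parts in the first displayed factor $W$, with $\psi=1$. The contributions are as follows.

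- Differentiating $s_1$ gives $R_{1k}$.
- Differentiating $W^Ts_k$ gives $\{(p+m+1)/n\}R_{1k}$.
- Differentiating the posterior density gives $-\sum_{l\le k}R_{1l}V_lR_{lk}+kR_{1,k+1}V_{k+1}R_{k+1,k}$.
- Differentiating $\Psi$ gives $O(n^{-1})$.

Substituting $V_lR_{ll}=\lambda$ yields (S4) and (S5). ∎

For vector spin glasses, Panchenko (2018) proved that overlaps are symmetric and ordered together, using a full family of identities. The next two lemmas obtain what we need from (S2) alone.

**Lemma 4.** *Almost surely, $R_{12}$ is symmetric.*

*Proof.* Fix two coordinates $a,b$, and put $\nu_{ij}=(R_{ij})_{ab}-(R_{ij})_{ba}$. Then $\nu_{ij}=-\nu_{ji}$. By (S1), $R_{ii}\preceq I/v_0$, so $|\nu_{ij}|\le2/v_0$. Since $\bar R$ is symmetric, (S2) gives
$$E\Big[\psi\Big(k\nu_{k+1,1}-\sum_{l=2}^k\nu_{l1}\Big)\Big]=0. \tag{S6}$$
With $k=2$ and $\psi=\nu_{21}$, this reads $2E\nu_{21}\nu_{31}=E\nu_{21}^2$. Expanding the square then shows that $E(\nu_{12}+\nu_{23}+\nu_{31})^2=0$.

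Hence $\nu_{ij}=g_i-g_j$, where $g_i=\lim_NN^{-1}\sum_{j\le N}\nu_{ij}$. By de Finetti's theorem, the $g_i$ are conditionally independent with a random law $\mu$. This law is centered and supported on $[-2/v_0,2/v_0]$. Identity (S6) becomes
$$E\Big[\psi\sum_{i\le k}g_i\Big]=0$$
for every polynomial $\psi$ in the differences of $g_1,\dots,g_k$.

For $j\ge2$, the $j$th cumulant of a law is the expectation of such a polynomial in independent draws from it. Tilting $\mu$ by $e^{\tau g}$ and differentiating at $\tau=0$ shows that the $(j+1)$th cumulant of $\mu$ is $\int\psi\sum_ig_i\,d\mu^{\otimes k}$. Thus all cumulants of order at least three have expectation zero.

The function $\tau\mapsto E\log\int e^{\tau g}d\mu(g)$ is analytic in a strip around the real axis, so it equals $\tau^2Eg_1^2/2$. For real $\tau$ it is at most $2|\tau|/v_0$. Therefore $g_1=0$ almost surely. ∎

**Lemma 5.** $\operatorname{tr}(\bar Q\rho)\le\operatorname{tr}\lambda$.

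*Proof.* Before the limit,
$$0\le n^{-1}\big\|\langle es^T\rangle-\langle e\rangle\langle s\rangle^T\big\|^2=\operatorname{tr}\langle Q_{12}R_{21}-2Q_{12}R_{23}+Q_{12}R_{34}\rangle .$$
Put $\alpha=\operatorname{tr}\overline{Q_{12}R_{21}}$ and $\alpha_0=\operatorname{tr}(\bar Q\bar R)$. Apply (S2) with $k=2$ and $k=3$, taking $\psi$ to be the entries of $Q_{12}$. By exchangeability and Lemma 4,
$$2\operatorname{tr}\overline{Q_{12}R_{23}}=\alpha+\alpha_0,\qquad 3\operatorname{tr}\overline{Q_{12}R_{34}}=\alpha_0+2\operatorname{tr}\overline{Q_{12}R_{23}}=\alpha+2\alpha_0 .$$
The first display therefore gives $(\alpha-\alpha_0)/3\ge0$. By (S3), $\delta\succeq0$ and $\overline{Q_{11}}\succeq\bar Q$,
$$\operatorname{tr}\lambda\ge\operatorname{tr}(\bar Q\delta)+\operatorname{tr}(\bar Q\bar R)=\operatorname{tr}(\bar Q\rho).$$
∎

**Lemma 6.** *Let $x\ne0$ be fixed, and put $\sigma_x^2=x^TV_*x$ and $a_x=x^TA_*x$. Almost surely, for all $z\in\mathbb R^m$,*
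$$(x^T\lambda z)^2\le\sigma_x^2\,z^T\bar Rz+(a_x/\gamma)\,z^T\bar Pz. \tag{S7}$$

*Proof.* Let $\Omega=\sigma_x^2I_n+a_xXX^T/p$. We first show that $x^TY^T\Omega^{-1}Yx/n\to1$ in $L^1$. By rotation invariance of $X$, we may replace $B_*x$ by $\|B_*x\|\zeta/\|\zeta\|$, with $\zeta\sim N_p(0,I)$ independent. Replacing this vector by $\sqrt{a_x/p}\,\zeta$ changes $\|\Omega^{-1/2}Yx\|$ by $o(\sqrt n)$ in $L^2$. After that replacement, the quadratic form is chi-squared with $n$ degrees of freedom.

By the Cauchy–Schwarz inequality,
$$2x^T\langle\lambda_1\rangle z\le\frac{x^TY^T\Omega^{-1}Yx}{n}+\sigma_x^2z^T\langle R_{12}\rangle z+\frac{a_xn}{p}z^T\langle P_{12}\rangle z .$$
Pass to the limit for rational $z$, extend by continuity, and optimize over the scale of $z$. ∎

### S5. Proof of Theorem 1

If the theorem fails, one of its inequalities is violated by a fixed amount along a sequence of problems. Take a subsequential limit as in Section S4. The map $Q\mapsto\det Q^{1/m}$ is concave, and (4) is continuous in $A_*$. It therefore suffices to show that, almost surely,
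$$\det\bar Q^{1/m}\le\chi_*\qquad\text{and}\qquad\overline{V_1}\preceq V_* .$$

Under the second alternative in (C3), we have $\delta=0$. Indeed, $(Y-XB)^T(Y-XB)/n$ dominates the OLS residual matrix divided by $n$, which tends to $(1-\gamma)V_*$. In the limit, this gives
$$V_1\succeq V_1R_{11}V_1\succeq(1-\gamma)V_*\succ v_0I,$$
and (S1) forces $\delta=0$. Only the following two cases can therefore occur.

*Case 1: $\delta=0$.* Here $\lambda=I$, $\bar R=\rho$ and $R_{11}=V_1^{-1}$. Combining (S4) with $P_{11}\preceq\gamma V_1^{-1}$ gives
$$\overline{R_{12}V_2R_{21}}\preceq\rho V_*\rho. \tag{S8}$$
Since $(R_{31}-R_{32})^TV_3(R_{31}-R_{32})\succeq0$, exchangeability gives $\overline{R_{13}V_3R_{32}}\preceq\overline{R_{12}V_2R_{21}}$. Hence (S5) implies
$$\bar P\preceq(\gamma-1)\rho+\rho V_*\rho. \tag{S9}$$

Choose a basis $x_1,\dots,x_m$ that is orthonormal for $V_*$ and diagonalizes $A_*$, with $x_j^TA_*x_j=a_j$. If $\rho z=0$, then (S7) and (S9) give $x_j^Tz=0$ for all $j$. So $\rho$ is invertible.

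Apply (S7) with $x=x_j$ and $z=\rho^{-1}x_j$. By (S9), the number $\kappa_j=x_j^T\rho^{-1}x_j$ satisfies
$$\kappa_j^2\le\kappa_j+(a_j/\gamma)\{(\gamma-1)\kappa_j+1\}.$$
By (3), $\kappa_j\le\chi(a_j,1)$. Hadamard's inequality now gives $\det(\rho^{-1})^{1/m}\le\chi_*$. By the arithmetic–geometric mean inequality and Lemma 5,
$$\det\bar Q^{1/m}\le\det(\rho^{-1})^{1/m}\,\frac{\operatorname{tr}(\bar Q\rho)}{m}\le\chi_* .$$

Finally, (S2) with $k=1$ and Lemma 4 give $\overline{V_2R_{21}}=\overline{V_1}\rho$. Expanding $(R_{21}-\rho)^TV_2(R_{21}-\rho)\succeq0$ and using (S8) yields $\rho\overline{V_1}\rho\preceq\rho V_*\rho$. Thus $\overline{V_1}\preceq V_*$.

*Case 2: $m=1$ and $\delta>0$.* Write $\sigma^2=V_*$ and $a=A_*$. By (S1), $V_i=v_0\le\sigma^2$ for all $i$, which proves the variance claim. Also $R_{11}=1/v_0-\delta$, $\lambda=1-v_0\delta$ and $\rho\ge\delta>0$.

From (S4) and $P_{11}\le\gamma/v_0$,
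$$v_0\overline{R_{12}^2}\le\sigma^2\rho^2+(\gamma-1)\delta+v_0\delta^2 .$$
By (S2), $2\overline{R_{13}R_{32}}=\bar R^2+\overline{R_{12}^2}$. Substituting both into (S5) gives
$$\bar P\le(\gamma-1)(\bar R+\delta)+v_0(\bar R+\delta)^2\le(\gamma-1)\rho+\sigma^2\rho^2 .$$

Put $\kappa=\lambda/\rho$ and $h=\sigma^2+a-a/\gamma$. Lemma 5 gives $\bar Q\le\kappa$. Divide (S7), with $x=z=1$, by $\rho^2$ and use $1/\rho=\kappa+v_0\delta/\rho$. This gives
$$\kappa^2\le h\kappa+\frac{a\sigma^2}{\gamma}+\frac{\delta}{\rho}\Big(hv_0-\frac{\sigma^2}{\rho}\Big).$$
Suppose that $\kappa>\chi(a,\sigma^2)$. By (3), $\chi(a,\sigma^2)\ge\max(h,0)$, so $1/\rho\ge\kappa>\max(h,0)$. Since $v_0\le\sigma^2$, the last term in the display is negative. Then (3) gives $\kappa\le\chi(a,\sigma^2)$, a contradiction. Hence $\bar Q\le\chi(a,\sigma^2)=\chi_*$. ∎

### S6. Remaining proofs

*Proof of Proposition 2.* Let $b_0$ be the support point of $G_0$. Take $B_*=tb_0+b_1$, where $b_1\perp b_0$, $\|b_1\|^2=D$, and $t$ is a large constant. The following bounds hold with probability tending to one.

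For the prior with $A=0$, restrict to $|M-t|\le1$ and $V\le v_0+1$. This shows that its marginal likelihood is at least $c(t)e^{-C_Dn}$, where $C_D$ does not depend on $t$.

For the prior with $M=0$, the covariance of $Y$ given $X$ and the hyperparameters is $VI+AXX^T/p$. Since $\gamma<1$, its eigenvalues on the column space of $X$ are comparable to $V+A$. The projection of $Y$ on that space has squared norm at least $cnt^2$. The marginal likelihood is therefore at most
$$C^n\sup_{v>0}v^{-p/2}e^{-cnt^2/v}\le C_1^n\,t^{-p}.$$

For large $t$, the posterior weight of the second prior tends to zero. Its posterior mean is an average of ridge estimators, so its norm is at most that of OLS, which is $O_P(1)$. The overall posterior mean is thus within $o_P(1)$ of the line spanned by $b_0$. Fatou's lemma completes the proof. ∎

*Proof of Theorem 2.* Take $\Sigma=I$, without subtracting $U\Gamma_*$. The points of $\Theta$ within $1/n$ of $(0,I,0,V_*)$ have hyperprior mass at least $n^{-C}$. For such points, the coupling $B_0=B_*$ gives $E\|B-B_*\|^2\le C/n$. The Gaussian laws of $2n$ observations under $(B_*,V_*)$ and $(B,V)$ then have bounded expected Kullback–Leibler divergence. By joint convexity, the divergence from the true marginal law of $2n$ observations to the working one is at most $C\log n$.

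Let $F_j$ and $F_j'$ be the oracle and working predictive laws for the expression of donor $j+1$, given the first $j$ donors and the new genotype $x$. The chain rule gives $\sum_{j<2n}E\,\mathrm{KL}(F_j\|F_j')\le C\log n$.

Put $\Delta_j=\widetilde B_j-B_j^{\rm or}$. The two predictive means differ by $\Delta_j^Tx$. By the Cauchy–Schwarz inequality and the bound on squared Hellinger distance by Kullback–Leibler divergence,
$$\|\Delta_j^Tx\|^2\le2\,\mathrm{KL}(F_j\|F_j')\int\|z\|^2\,d(F_j+F_j')(z).$$
For $n\le j<2n$, Lemma 1 bounds the expectation of the integral and also $E\|\Delta_j\|^4$. Moreover, $E\|\Delta_j^Tx\|\ge cE\|\Delta_j\|$. The average of $E\|\Delta_j\|$ over this range is therefore at most $C(\log n/n)^{1/2}$. The inequality $E\|\Delta_j\|^2\le(E\|\Delta_j\|)^{2/3}(E\|\Delta_j\|^4)^{1/3}$ and concavity finish the proof. ∎

*Proof of Theorem 3.* Given $\mathcal D$, both $G_0$ and $u$ are fixed, and the target data still follow (1). Here $A_*=a-(u^T\Sigma\beta_*)^2$. Apply Theorem 1, whose remainder does not depend on $G_0$ or $u$, and use the monotonicity of $\chi$. ∎

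## References

Aizenman, M. and Contucci, P. (1998). On the stability of the quenched state in mean-field spin-glass models. *Journal of Statistical Physics* **92** 765–783.

Auffinger, A. and Chen, W.-K. (2018). On concentration properties of disordered Hamiltonians. *Proceedings of the American Mathematical Society* **146** 1807–1815.

Barbier, J., Chen, W.-K., Panchenko, D. and Sáenz, M. (2021). Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* **116** 5451–5460.

Chakraborty, A. and Xue, F. (2026). Empirical Bayes data integration for multi-response regression. arXiv:2602.13538.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory* **36** 453–471.

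Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22** 1–37.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics* **46** 247–279.

Fan, Z., Ko, J., Loureiro, B., Lu, Y. M. and Shen, Y. (2025). Dynamical mean-field analysis of adaptive Langevin diffusions: Replica-symmetric fixed point and empirical Bayes. Preprint.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *Journal of Physics A* **31** 9149–9155.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Jiang, J., Li, C., Paul, D., Yang, C. and Zhao, H. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. *Annals of Statistics* **44** 2127–2160.

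Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Panchenko, D. (2018). Free energy in the mixed $p$-spin models with vector spins. *Annals of Probability* **46** 865–896.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* **65** 2252–2283.

van Erven, T., Grünwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner. *Journal of the Royal Statistical Society, Series B* **74** 361–417.

Xue, F. and Li, H. (2022). An empirical Bayes regression for multi-tissue eQTL data analysis. arXiv:2211.13889.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with g-prior distributions. In *Bayesian Inference and Decision Techniques* 233–243. North-Holland.

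Zhou, X., Carbonetto, P. and Stephens, M. (2013). Polygenic modeling with Bayesian sparse linear mixed models. *PLoS Genetics* **9** e1003264.
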